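# On the Limits of Binary Classification in Extreme Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

In classification in extreme regions, a label $Y$ is predicted from a heavy-tailed vector $X\in\mathbb R_+^d$. A rule is judged by its error given that $\|X\|$ exceeds a high level, or by the limit of this error. Jalalzai, Clémençon and Sabourin proved that empirical risk minimization over a VC class, run on the angles of the $k$ largest observations, has stochastic error $O(1/\sqrt k)$ at the training level. They also stated that it is consistent for the limiting risk when the model bias vanishes. We show that this second statement is false, already for half-spaces and independent Pareto coordinates, and that for $d\ge3$ no rule returning half-spaces satisfies it.

We then determine what can be achieved. Suppose that the Bayes classifier is a half-space, that the limiting regression function is $\beta$-Hölder, and that a second-order condition of order $\rho$ holds, with angular distributions compared in Prokhorov distance. Put $\gamma=\rho\min(\beta,1)$. With $n$ observations, the minimax excess risk above the $(1-\tau)$-quantile of $\|X\|$ is of order
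$$\min\Big\{(n\tau)^{-1/2},\ n^{-\gamma/(1+\gamma\max\{2,(d-2)/\beta\})}\Big\}$$
for all $\tau\in[0,1]$, up to a logarithmic factor when $d-2=2\beta>2$. In this model, extrapolation therefore suffers from the curse of dimensionality although the optimal rule is linear. The exponent depends on the dimension of the decision boundary and not on the VC dimension.

## 1 Introduction

Let $(X,Y)$ be a random pair in $\mathbb R_+^d\times\{-1,+1\}$ with unknown distribution $P$ and regression function $\eta(x)=\mathbb P\{Y=1\mid X=x\}$. Let $\mathcal D_n$ consist of $n$ independent copies of it. When the inputs that matter are the very large ones, a classifier $g$ is naturally assessed through
$$L_t(g)=\mathbb P\{Y\ne g(X)\mid\|X\|>t\},\qquad L_\infty(g)=\limsup_{t\to\infty}L_t(g).$$
We write $L_t^*$ and $L_\infty^*$ for the minima of these risks over all classifiers.

These criteria were introduced in [14]. Under regular variation assumptions, that paper shows that $L_\infty$ is minimized by a function of the angle $\Theta(x)=x/\|x\|$. It then studies Empirical Risk Minimization (ERM) over a VC class $\mathcal G_S$ of angular classifiers, based on the $k=\lfloor n\tau\rfloor$ largest inputs. Its Theorem 2 bounds the excess risk above the $(1-\tau)$-quantile of $\|X\|$ by $O(1/\sqrt k)$ plus the model bias. Its Corollary 1 asserts consistency for $L_\infty$ when this bias vanishes.

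The framework has since been extended to rank-standardized inputs [8], cross-validation [1], least squares regression [7] and quantile regression [15]; see the surveys [9, 12]. These works give upper bounds. The analysis in [1] stays at a finite level. In [8], thin neighborhoods of decision boundaries are assumed to carry little angular mass. In [7], the passage to the limit produces additional bias terms, which vanish under further conditions. We know of no published minimax lower bound for classification in this framework.

This paper asks how much of the $1/\sqrt k$ guarantee survives above the training level. The difficulty is that regular variation gives only weak convergence of the angles, and weak convergence need not be uniform over a VC class [4]. We show that this affects the best achievable rate.

First, Corollary 1 of [14] is false (Theorem 1). For half-spaces in dimension $d\ge3$, no other way of selecting an element of the class repairs it (Theorem 2). The $1/\sqrt k$ rate at the training level is not in question.

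Our main result (Theorem 3) assumes a Hölder limiting regression function, a polynomial second-order condition and zero model bias. For VC classes whose decision boundaries have dimension $s$, in the sense of Section 3, it gives the minimax risk at every level, including the limit. The bounds match up to constants, except for a logarithmic gap in one critical case. The rate of [14] is optimal up to an explicit level. Beyond that level the minimax risk stops growing, at a value that depends on $s$. For instance, take half-spaces, a Lipschitz regression function and second-order exponent $1$. The minimax rate for $L_\infty$ is then $n^{-1/3}$ if $d\le4$ and $n^{-1/(d-1)}$ if $d\ge4$. The same holds for thresholds on one known angular coordinate, a class of VC dimension one.

The closest lower bound we know is that of Ben-David and Urner [3] in domain adaptation. They obtain a sample complexity exponential in the dimension for a class of VC dimension one and Lipschitz labels. Their class fits the target distribution but not the source. Here a single element of the class is Bayes optimal at every level, and the angular distributions at different levels are close. Rates that are a minimum of a source term and a target term appear in transfer learning [13], and the need to leave the class has an analogue in adversarially robust learning [16].

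Section 2 sets out the framework and the two counterexamples. Section 3 states the minimax theorem and describes the algorithm behind the upper bound. Section 4 treats specific classes and Section 5 concludes. Proofs are in the Appendix.

## 2 Probabilistic Framework - Preliminary Results

### 2.1 Regular Variation - First and Second Order Assumptions

Let $d\ge2$ and let $\|\cdot\|$ be the $L_1$ norm, so that angles lie in the unit simplex $S$. By dropping the last coordinate we view $S$ as a convex subset of $\mathbb R^m$, $m=d-1$. Distances and balls in $\mathbb R^m$ refer to the supremum norm $|\cdot|$. We set $\operatorname{sign}(0)=+1$ and $y_-=\max(-y,0)$, and identify a classifier $g$ on $S$ with $g\circ\Theta$. As in the theorems of [14], margins are not estimated. Learning rules may be randomized. Empirical minimizers and suprema over $\mathcal G_S$ are assumed measurable.

The distribution of $\|X\|$ is continuous throughout. The first two assumptions are those of [14].

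**Assumption 1** *For $y=\pm1$, the measures $t\,\mathbb P\{X/t\in\cdot\mid Y=y\}$ converge vaguely, as $t\to\infty$, to a nonzero exponent measure.*

Given $\|X\|>t$, the pair $(X/t,Y)$ then has a limit distribution $P_\infty$, whose regression function $\eta_\infty$ depends only on the angle.

**Assumption 2** *There are versions of $\eta$ and $\eta_\infty$ such that $\eta_\infty$ is continuous on $S$ and $\sup_{\|x\|\ge t}|\eta(x)-\eta_\infty(\Theta(x))|\to0$.*

Under these assumptions $L_t^*\to L_\infty^*$ [14, Theorem 1]. For $\tau\in(0,1]$, let $t_\tau$ be the largest $t$ with $\mathbb P\{\|X\|>t\}=\tau$, and let $\Phi_\tau$ be the law of $\Theta(X)$ given $\|X\|>t_\tau$. Let $\Phi_0$ be the weak limit of $\Phi_\tau$, and put $t_0=\infty$. The excess risk is
$$\mathcal E_\tau(g)=L_{t_\tau}(g)-L^*_{t_\tau},\qquad\tau\in[0,1].$$
It satisfies
$$\mathcal E_\tau(g)=\mathbb E\big[\big(g(X)(2\eta(X)-1)\big)_-\ \big|\ \|X\|>t_\tau\big]\quad(\tau>0),\qquad \mathcal E_0(g)=\limsup_{\tau\to0}\mathcal E_\tau(g).\tag{1}$$

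Rates require quantitative forms of Assumptions 1 and 2. Let $\pi$ be the Prokhorov distance, which metrizes weak convergence. By Strassen's theorem [19], $\pi(\Psi,\Psi')\le w$ if and only if there is a coupling $(\Theta,\Theta')$ of $\Psi$ and $\Psi'$ with $\mathbb P\{|\Theta-\Theta'|>w\}\le w$. Couplings are used to quantify tail approximations in [5].

Fix $\beta,\rho,B>0$ and put $\ell=\lceil\beta\rceil-1$. Let $\mathcal H$ be the set of functions on $\mathbb R^m$ whose partial derivatives of order at most $\ell$ are bounded by $B$, those of order $\ell$ being $(\beta-\ell)$-Hölder with constant $B$.

**Assumption 3** (SMOOTHNESS AND SECOND ORDER) *There is $f\in\mathcal H$ with $f=2\eta_\infty-1$ on $S$, and for all $\tau\in(0,1]$,*
$$\pi(\Phi_\tau,\Phi_0)\le B\tau^\rho,\qquad\sup_{\|x\|>t_\tau}|2\eta(x)-1-f(\Theta(x))|\le B\tau^\rho.$$

### 2.2 Consistency in the Extremes - Two Counterexamples

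Let $(X_{(i)},Y_{(i)})$ be the observations sorted by decreasing norm. The ERM classifier $\widehat g_k$ is any minimizer over $\mathcal G_S$ of
$$\widehat L_k(g)=\frac1k\sum_{i=1}^k\mathbb 1\{Y_{(i)}\ne g(\Theta(X_{(i)}))\}.$$
Corollary 1 of [14] asserts that $\mathcal E_0(\widehat g_k)\to0$ in probability as $k\to\infty$ and $k/n\to0$. Its hypotheses are Assumptions 1 and 2, finite VC dimension, and $\inf_{g\in\mathcal G_S}\mathcal E_\tau(g)\to0$ as $\tau\to0$.

Say that the model is *well specified* if some $g\in\mathcal G_S$ has $\mathcal E_\tau(g)=0$ for all $\tau$. This is stronger than the last hypothesis. By *half-spaces* we mean the classifiers $x\mapsto\operatorname{sign}\langle b,x\rangle$, $b\in\mathbb R^d$.

**Theorem 1** (INCONSISTENCY OF ERM) *Let $\mathcal G_S$ be the class of half-spaces. Let $X$ have independent unit Pareto coordinates, and let $Y$ be independent of $X$ with $\mathbb P\{Y=-1\}=\varepsilon\in(0,1/2)$. The model is well specified, and Assumptions 1–3 hold with $\rho=1/2$, $B=d^2$ and any $\beta$. Yet for all $1\le k\le n$, with probability at least $\varepsilon$, every minimizer of $\widehat L_k$ satisfies*
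$$L_\infty(\widehat g_k)-L^*_\infty\ge(1-2\varepsilon)/d.$$

In this example, one noisy label makes ERM cut off a corner of the simplex. The corner contains few training points, but its vertex is an atom of $\Phi_0$. The next result shows that no penalty or margin criterion that stays within the class can be a general remedy.

**Theorem 2** (NO CONSISTENT RULE WITHIN THE CLASS) *Let $d\ge3$ and let $\mathcal G_S$ be the class of half-spaces. For every sequence of learning rules $g_n$ with values in $\mathcal G_S$, there is a well specified distribution satisfying Assumptions 1 and 2 such that $L_\infty^*=0$ and, almost surely, $L_\infty(g_n)\ge1/3$ for all $n$. This distribution satisfies Assumption 3 for all $\beta,\rho$, with $B$ depending only on $\beta$ and $\rho$.*

## 3 Minimax Risk in the Extremes

We now allow arbitrary learning rules, whose output need not be angular or belong to $\mathcal G_S$. The class enters through a number $s\in[0,d-1]$. Write $\partial g$ for the set of discontinuity points of $g:S\to\{-1,+1\}$.

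**Assumption 4** (BOUNDARIES OF DIMENSION AT MOST $s$) *The class $\mathcal G_S$ has finite VC dimension $V$. There is $A>0$ such that, for all $g\in\mathcal G_S$ and $h\in(0,1]$, the set $\partial g$ can be covered by at most $Ah^{-s}$ balls of radius $h$.*

**Assumption 5** (TWO CLOSE BOUNDARIES OF DIMENSION AT LEAST $s$) *There are $A'>0$ and $h_0\in(0,1]$ with the following property. For all $0<\delta<h\le h_0$, one can find $g_{+1},g_{-1}\in\mathcal G_S$, a number $N\ge A'h^{-s}$ of disjoint closed balls in $S$ with radius $2h$ and centers $z_i$, and points $z_i^{+1},z_i^{-1}$ within distance $\delta$ of $z_i$, such that*
$$g_\omega(z_i^{\sigma})=\sigma,\qquad g_\omega(z_i)=\omega\qquad\text{for all }\omega,\sigma\in\{-1,+1\},\ i\le N.$$

Half-spaces satisfy both assumptions with $s=d-2$; see Section 4. Let $\mathcal P$ be the set of well specified distributions satisfying Assumptions 1–3. Put
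$$\gamma=\rho\min(\beta,1),\qquad p=\max(2,s/\beta),\qquad r_{n,\tau}=\min\big\{(n\tau)^{-1/2},\ n^{-\gamma/(1+\gamma p)}\big\},$$
with $r_{n,0}=n^{-\gamma/(1+\gamma p)}$. Let $\Lambda_n=\log(en)$ if $s=2\beta>2$, and $\Lambda_n=1$ otherwise. The positive constants $c,C$ below depend only on $d,\beta,\rho,B,V,s,A,A',h_0$.

**Theorem 3** (MINIMAX RISK AT EVERY LEVEL) *Let $n\ge1$ and $\tau\in[0,1]$. Then*
$$c\,r_{n,\tau}\ \le\ \inf_{g_n}\ \sup_{P\in\mathcal P}\ \mathbb E\big[L_{t_\tau}(g_n)-L^*_{t_\tau}\big]\ \le\ C\Lambda_n\,r_{n,\tau},$$
*where the infimum is over all learning rules. The lower bound holds under Assumption 5 and the upper bound under Assumption 4.*

The rate $1/\sqrt{n\tau}$ of [14] is therefore optimal as long as the expected number $n\tau$ of exceedances is at least $r_{n,0}^{-2}$. At all higher levels, up to and including $L_\infty$, the minimax rate is $r_{n,0}$, up to the factor $\Lambda_n$.

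For the lower bound, we place many small clusters along two nearly identical boundaries. At high levels, about half of the clusters move into the gap between the boundaries. To classify a cluster that was absent from the extreme training points, the learner must then know which boundary is the true one. We arrange the labels so that observations below those levels say nothing about this.

The upper bound uses ERM only to relabel extreme points. A second learner, trained on randomly perturbed copies of these points, decides near the ERM boundary. Given $k$, define the following quantities.

- $w$ is the smallest number of the form $2^{-j}$, $j\ge0$, that is at least $\min\{1,2B(4k/n)^\rho\}$.
- $J$ is the largest integer with $2^{-J}\ge w$ and $2^{Js}\le k$.
- For $z\in\mathbb R^m$, the vector $\psi(z)$ has coordinates
$$2^{j(s-2\beta)/4}\,\mathbb 1\{z\in Q\}\,\big(2^j(z-c_Q)\big)^\nu.$$
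Here $0\le j\le J$, $Q$ ranges over the half-open dyadic cubes of side $2^{-j}$, $c_Q$ is the center of $Q$, and $\nu$ ranges over the multi-indices of degree at most $\ell$.

---

**Algorithm 1** (Relabeling and smoothing in the extremes)

**Input** The sample $\mathcal D_n$, the class $\mathcal G_S$ and an integer $1\le k\le n/4$.

1. **Truncation.** List the angles and labels of the $2k$ largest observations in uniformly random order, as $(\Theta_i,Y_i')_{i\le2k}$. Let $\widehat g\in\mathcal G_S$ minimize the number of errors on the last $k$ pairs.

2. **Relabeling.** For $i\le k$, set $\widehat Y_i=\widehat g(\Theta_i)$ and $Z_i=\Theta_i+\zeta_i$, where the $\zeta_i$ are independent and uniform on $[-2w,2w]^m$.

3. **Localization.** For each dyadic cube $Q$ of side $w$, let $Q^+=\{\theta\in S:\operatorname{dist}(\theta,Q)\le2w\}$. Let $U$ be the union of the cubes $Q$ such that $\widehat g$ takes both values on $Q^+$. On any other cube, let $\bar g$ be the value of $\widehat g$ on $Q^+$, or $+1$ if $Q^+$ is empty.

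4. **Boundary fit.** Set $M_0=0$. For $i=1,\dots,k$, let $q_i=\operatorname{sign}\langle M_{i-1},\psi(\cdot)\rangle$ on $U$ and $q_i=\bar g$ elsewhere, and set
$$M_i=M_{i-1}+\big(\widehat Y_i-q_i(Z_i)\big)\psi(Z_i).$$
Draw $q$ uniformly among $q_1,\dots,q_k$.

   If $s=2\beta\le2$, use instead the rule $q$ that equals $\bar g$ outside $U$ and, on $U$, returns the label $\widehat Y_i$ of the nearest $Z_i$ in Euclidean distance.

**Output** The classifier $\widetilde g_k(x)=q(\Theta(x)+\xi)$, where $\xi$ is drawn once, uniformly on $[-w,w]^m$.

---

**Theorem 4** (EXTRAPOLATION BOUND) *Suppose that Assumptions 1–4 hold. The model need not be well specified. For all $1\le k\le n/4$ and $\tau\in[0,4k/n]$,*
$$\mathbb E\,\mathcal E_\tau(\widetilde g_k)\le C\Big\{\Lambda_k\,k^{-1/p}+(k/n)^\gamma+\sup_{0<\tau'\le4k/n}\ \inf_{g\in\mathcal G_S}\mathcal E_{\tau'}(g)\Big\}.$$

**Remark 1** (ON THE INGREDIENTS) *Perturbing the training points and smoothing at a smaller radius is an idea from tolerant robust learning [2]. Step 4 is a perceptron, analyzed through Novikoff's norm inequality [17] in the manner of defensive forecasting [20], with a standard online-to-batch conversion [6]. The nearest neighbor variant uses Stone's argument [18]. The term $k^{-\beta/s}$ is the familiar rate at which empirical measures in dimension $s>2\beta$ converge against Hölder functions; see [11] for $\beta=1$. It is faster than the regression rate $k^{-\beta/(2\beta+s)}$ because relabeling removes the label noise.*

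**Remark 2** (ON THE MODE OF CONVERGENCE) *If $\pi$ is replaced by total variation in Assumption 3, then (1) gives $\mathcal E_0(g)\le\mathcal E_\tau(g)+2B\tau^\rho$ for every angular $g$. Well specified ERM then attains $n^{-\rho/(1+2\rho)}$ in any dimension. This stronger convergence fails whenever $X$ has a density and $\Phi_0$ charges a proper face of $S$, as under asymptotic independence. By contrast, the lower bound of Theorem 3 persists with any Wasserstein distance in place of $\pi$, because the couplings in its proof move no point by more than $B\tau^\rho$.*

**Remark 3** (ON THE HARD DISTRIBUTIONS) *The distributions used for the lower bound depend on $n$ and $\tau$. Their radius is exactly unit Pareto, although their margins are not. The optimal element of $\mathcal G_S$ is also a Bayes classifier for $P_\infty$, and for $\beta\le1$ they satisfy $\eta=\eta_\infty\circ\Theta$ exactly. Their angular mass lies very near the decision boundary. Assumptions 1–3 allow this, whereas the boundary mass condition of [8], with a fixed constant, excludes it.*

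## 4 Illustrative Examples

**Thresholds, half-spaces and trees.** Suppose that $\mathcal G_S$ contains the thresholds $\theta\mapsto\operatorname{sign}(\theta_1-u)$, $u\in(0,1)$. Let $e_1$ be the first basis vector of $\mathbb R^m$. Place the $z_i$ on a grid of mesh $5h$ in the slice $\{\theta_1=1/2\}$, away from the boundary of $S$, and take
$$g_\omega(\theta)=\operatorname{sign}(\theta_1-1/2+\omega\delta/2),\qquad z_i^\sigma=z_i+\sigma\delta e_1.$$
This proves Assumption 5 with $s=d-2$. Assumption 4 holds with the same $s$ for any VC class in which each $\partial g$ lies in a bounded number of hyperplanes.

Theorem 3 thus gives the same rate for the thresholds alone, for half-spaces, and for decision trees with a bounded number of splits. For $\beta=\rho=1$ and any of these classes,
$$\inf_{g_n}\sup_{P\in\mathcal P}\mathbb E\big[L_\infty(g_n)-L_\infty^*\big]\asymp n^{-1/\max(3,\,d-1)}.$$

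**The worst VC classes.** Every VC class satisfies Assumption 4 with $s=d-1$, so Theorem 4 applies to all of them. The resulting exponent cannot be improved even for a class with two elements. Partition $S$ into three dense Borel sets, and let $g_\omega$ take the values $+1$, $-1$ and $\omega$ on them. The class $\{g_{+1},g_{-1}\}$ satisfies Assumption 5 with $s=d-1$. For $\beta=\rho=1$, its minimax rate for $L_\infty$ is $n^{-1/\max(3,d)}$.

## 5 Conclusion

Finite VC dimension controls the risk at the level where a classifier is trained. Under regular variation it does not make ERM consistent for the limiting risk. Under Assumptions 1–5 and with zero model bias, the best extrapolation rate is set by the dimension $s$ of the decision boundaries, and it deteriorates once $s$ exceeds $2\beta$.

Some questions remain open. We have not removed the logarithmic gap when $s=2\beta>2$. Algorithm 1 needs $\beta,\rho,B$ and $s$ as inputs. Finally, we have not optimized the dependence of the constants on $d$ and $V$.

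# APPENDIX

## A Standard facts

**(F1) Checking Assumptions 1 and 2.** Suppose that $t\,\mathbb P\{\|X\|>t\}$ has a finite positive limit and that $\Phi_\tau\to\Phi_0$ weakly. Then $X$ is regularly varying with index $1$. Suppose also that $\eta(x)=\chi(\Theta(x))$ for large $\|x\|$, with $\chi$ continuous and $0<\int\chi\,d\Phi_0<1$. Multiplying the converging measures by $\chi\circ\Theta$ and by $1-\chi\circ\Theta$ shows that Assumptions 1 and 2 hold with $\eta_\infty=\chi$.

**(F2) VC inequality** [10, Chapters 3–4]. For $k$ i.i.d. observations and a class of events of VC dimension at most $V$, with $V\ge1$, the expected maximal deviation between frequencies and probabilities is at most a universal constant times $\sqrt{V/k}$.

**(F3) Testing.** Two $\{-1,+1\}$-valued variables with means $x,y\in[-1/2,1/2]$ have Kullback–Leibler divergence at most $(x-y)^2/(1-y^2)\le\frac43(x-y)^2$. If two equally likely hypotheses have divergence at most $1/2$, Pinsker's inequality shows that every randomized test errs with probability at least $1/4$.

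## B Technical proofs

### Proof of Theorem 1

The constant classifier $+1$ is a half-space and is Bayes optimal. We have $t\,\mathbb P\{\|X\|>t\}\to d$. Let $\Theta'$ be the vertex of $S$ corresponding to the largest coordinate of $X$. By symmetry, given $\|X\|>t$, it is uniform on the $d$ vertices.

If $\|X\|>t$ and $|\Theta(X)-\Theta'|>w$, then one coordinate exceeds $t/d$ and another exceeds $wt/d$. This has probability at most $d^4/(wt^2)$. Since $\tau\ge1/t_\tau$,
$$\mathbb P\{|\Theta(X)-\Theta'|>w\mid\|X\|>t_\tau\}\le d^4\tau/w.$$
Taking $w=d^2\sqrt\tau$ shows that $\Phi_0$ is uniform on the vertices and that $\pi(\Phi_\tau,\Phi_0)\le d^2\sqrt\tau$. As $\eta$ is constant, Assumptions 1–3 follow from this and (F1).

Among the $k$ largest observations, almost surely exactly one has the largest first angular coordinate. With probability $\varepsilon$ its label is $-1$. On this event, a suitable half-space $\operatorname{sign}(u-\theta_1)$ predicts $-1$ at that point only, and so makes fewer errors than the constant $+1$.

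Every minimizer $\widehat g_k=\operatorname{sign}\langle b,\cdot\rangle$ must then predict $-1$ at some training point. Hence $b_j<0$ for some $j$, and the relatively open set $\{\widehat g_k=-1\}\subset S$ contains a vertex. By the Portmanteau theorem,
$$\mathcal E_0(\widehat g_k)=(1-2\varepsilon)\limsup_{\tau\to0}\Phi_\tau\{\widehat g_k=-1\}\ge(1-2\varepsilon)/d.\qquad\blacksquare$$

### Proof of Theorem 2

Let $\Pi\subset\mathbb R^m$ be the plane spanned by the first two coordinates. We write its points as pairs. For $u\in[1/8,1/4]$ and $r\ge1$, put $\Delta_r=2^{-\lceil r\rceil-3}$ and $u_r=\Delta_r\lfloor u/\Delta_r\rfloor$.

Define $P_u$ as follows. The radius $R$ is unit Pareto, and $I$ is independent of $R$ and uniform on $\{1,2,3\}$. The label is $Y=-1$ if $I=2$ and $Y=+1$ otherwise. The angle is
$$\Theta=(u_R+Y\Delta_R,\ I/8)\in\Pi\cap S.$$
Then $Y=\operatorname{sign}(\Theta_1-u)$, so the model is well specified and $L_\infty^*=0$.

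With $z_i=(u,i/8)$ we have $|\Theta-z_I|\le2^{-R}$. Hence $\Phi_0$ is uniform on the $z_i$, and $\pi(\Phi_\tau,\Phi_0)\le2^{-1/\tau}$. A version of $\eta$ is a fixed smooth $[0,1]$-valued function of $\theta_2$, with bounded derivatives, taking the values $1,0,1$ at $1/8,2/8,3/8$. Assumptions 1–3 follow, using (F1).

A vector $b\in\mathbb R^d$ induces an affine function $\lambda_b$ of the angle, whose sign is the corresponding half-space. Say that $b$ *fits* $u$ if the zero set of $\lambda_b$ in $\Pi$ is exactly the line $\{\theta_1=u\}$. Each $b$ fits at most one $u$. If $b$ does not fit $u$, its risk $L_\infty$ under $P_u$ is at least $1/3$, as the following two cases show.

- If $\lambda_b(z_1)<0$, $\lambda_b(z_3)<0$ or $\lambda_b(z_2)>0$, all points with the corresponding value of $I$ and large enough radius are misclassified.
- Otherwise, the identity $\lambda_b(z_1)+\lambda_b(z_3)=2\lambda_b(z_2)$ forces $\lambda_b$ to vanish on the line. As $b$ does not fit $u$, it vanishes on all of $\Pi$. Every point with $I=2$ is then misclassified.

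Under every $P_u$, the radius is unit Pareto and $(\Theta,Y)$ lies in one fixed countable set. All the $P_u$ are therefore dominated by a single probability measure $\mu$. Fix $n$. The events "the vector returned by $g_n$ fits $u$" are disjoint as $u$ varies. So only countably many of them have positive measure under the product of $\mu^{\otimes n}$ and the law of the rule's randomization. Choose $u$ outside the union over $n$ of these countable sets. Under $P_u$, almost surely no $g_n$ fits $u$. $\blacksquare$

### Proof of Theorem 3: lower bound

**Step 1: parameters.** Write $r=r_{n,\tau}$ and $\tau_*=n^{-1/(1+\gamma p)}$, so that
$$r\le r_{n,0}=\tau_*^\gamma=(n\tau_*)^{-1/p}.\tag{2}$$
Fix a $C^\infty$ function $\varphi:\mathbb R^m\to[0,1]$ equal to $1$ on $\{|z|\le1\}$ and to $0$ on $\{|z|\ge3/2\}$. For constants $c_0\in(0,1/2]$ and $c_1\in(0,h_0]$, put
$$h=c_1r^{1/\beta},\qquad a=c_0h^\beta,\qquad\tau_2=\frac1{nr^2},\qquad\tau_1=\max(\tau_2,\tau_*),\qquad\delta=\tfrac12\min(h,B\tau_2^\rho).$$
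Since $n^{-1/2}\le r\le(n\tau)^{-1/2}$, we have $\tau\le\tau_2\le\tau_1\le1$. Take $g_{\pm1}$, $N$, $z_i$ and $z_i^{\pm1}$ from Assumption 5.

For $\epsilon\in\{-1,0,1\}^N$, let
$$f=a\sum_{i=1}^N\epsilon_i\,\varphi\big((\cdot-z_i)/h\big).$$
The supports are disjoint, so the derivatives of $f$ of order $j\le\ell+1$ are $O(c_0h^{\beta-j})$. For the Hölder condition, use order $\ell+1$ at distances below $h$ and order $\ell$ at larger distances. It follows that $f\in\mathcal H$ for $c_0$ small enough, and we fix such a $c_0$.

Next, choose the constant $c_1$ so small that
$$n\tau_2a^2\le\tfrac1{12},\qquad3h^{\max(\beta,1)}\le B\tau_1^\rho,\qquad n\tau_1\le N/8\ \text{ whenever }\tau_1>\tau_2.\tag{3}$$
The first condition can be met because $n\tau_2a^2=c_0^2c_1^{2\beta}$. The second can be met because $r^{1/\min(\beta,1)}\le\tau_*^\rho$ by (2). For the third, (2) gives $n\tau_2\ge(n\tau_*)^{2/p}$. Thus $\tau_1>\tau_2$ forces $p=s/\beta>2$, and then
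$$n\tau_1=n\tau_*\le r^{-p}=c_1^sh^{-s}\le c_1^sN/A'.$$

**Step 2: a family of distributions.** Let $y_i=z_i+\frac74he_1$ if $\beta\le1$, and $y_i=z_i$ if $\beta>1$. Given $\epsilon$ and points $u_i,v_i\in\{z_i,z_i^{+1},z_i^{-1}\}$, draw a unit Pareto radius $R$ and an independent uniform cluster index $I\in\{1,\dots,N\}$. The angle and the conditional mean of the label are as follows.

| Band | Radius | Angle | Mean of $Y$ |
|---|---|---|---|
| low | $R\le1/\tau_1$ | $y_I$ | $0$ |
| middle | $1/\tau_1<R\le1/\tau_2$ | $u_I$ | $a\epsilon_I$ |
| top | $R>1/\tau_2$ | $v_I$ | $a\epsilon_I$ |

We have $f(u_i)=f(v_i)=a\epsilon_i$. If $\beta\le1$, then $f(y_i)=0$, and we may take $2\eta-1=f\circ\Theta$ everywhere. If $\beta>1$, take $2\eta(x)-1=f(\Theta(x))\mathbb 1\{\|x\|>1/\tau_1\}$. This differs from $f\circ\Theta$ only in the low band, and there by at most $a\le B\tau_1^\rho$.

The measure $\Phi_0$ is uniform on the $v_i$. Couple $\Phi_{\tau'}$ with $\Phi_0$ by keeping the same cluster index. The displacement is:

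- zero if $\tau'\le\tau_2$;
- at most $2\delta\le B\tau_2^\rho$ if $\tau_2<\tau'\le\tau_1$, or if $\tau'>\tau_1$ and $\beta>1$;
- at most $3h\le B\tau_1^\rho$ if $\tau'>\tau_1$ and $\beta\le1$.

Together with (F1), this proves Assumptions 1–3. By (1), the distribution belongs to $\mathcal P$ as soon as, for some $\omega$,
$$\epsilon_i\,g_\omega(u_i)\ge0\quad\text{and}\quad\epsilon_i\,g_\omega(v_i)\ge0\qquad\text{for all }i.\tag{4}$$

We shall construct a finitely supported prior on such distributions under which every rule satisfies
$$\mathbb E\,\mathcal E_{\tau'}(g_n)\ge a/32\qquad\text{for all }\tau'\in(0,\tau_2].\tag{5}$$
By (1) and the reverse Fatou lemma, (5) then holds at $\tau'=0$ too. Since $\tau\le\tau_2$ and $a=c_0c_1^\beta r$, this proves the lower bound.

Below, $\omega$ is a uniform random sign and $(R_l,I_l)_{1\le l\le n}$ are the radii and cluster indices of the sample. Let $R_0$ be distributed as $R$ given $R>1/\tau'$, and let $I_0$ be uniform. They are independent of each other and of everything else. Let $\widehat\omega$ be the prediction of $g_n$ at the point with radius $R_0$ and angle $z_{I_0}$. It is a randomized test of $\omega$.

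**Step 3: the case $\tau_1=\tau_2$.** Take $u_i=v_i=z_i$ and $\epsilon_i=\omega$, so that (4) holds. The law of $X$ does not depend on $\omega$. By (F3) and (3), the divergence between the two laws of the sample is at most $\frac{16}3n\tau_2a^2\le1/2$. Hence
$$\mathbb E\,\mathcal E_{\tau'}(g_n)=a\,\mathbb P\{\widehat\omega\ne\omega\}\ge a/4.$$

**Step 4: the case $\tau_1>\tau_2$.** Let $\sigma_i,\kappa_i$, $i\le N$, be further independent uniform signs. Set
$$\epsilon_i=\frac{\sigma_i+\omega\kappa_i}2,\qquad u_i=z_i^{\sigma_i},\qquad v_i=\begin{cases}z_i&\text{if }\kappa_i=+1,\\ z_i^{\sigma_i}&\text{if }\kappa_i=-1.\end{cases}$$
We always have $\epsilon_i\in\{0,\sigma_i\}$, and $\epsilon_i\in\{0,\omega\}$ when $\kappa_i=+1$. So (4) holds.

We first bound the information about $\omega$. Reveal $W=((R_l,I_l)_{1\le l\le n},(\sigma_i)_{i\le N})$, which is independent of $\omega$. This can only increase the divergence. Given $W$ and $\omega$, the observations from different clusters are independent. There are two kinds of cluster.

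- Suppose that cluster $i$ has no observation in the top band. Its angles are determined by $W$. Its labels depend on $(\omega,\kappa_i)$ only through $\omega\kappa_i$, which is a uniform sign under either value of $\omega$. This cluster contributes zero divergence.
- Otherwise, reveal $\kappa_i$ as well. The angles are then the same under both values of $\omega$. Each label in the middle or top band has two possible means, which differ by $a$, so it contributes at most $\frac43a^2$.

The expected number of labels that contribute is at most $n\tau_2+n^2\tau_1\tau_2/N\le\frac98n\tau_2$. The divergence is therefore at most $\frac32n\tau_2a^2\le1/2$, and (F3) gives $\mathbb P\{\widehat\omega\ne\omega\}\ge1/4$.

If $\kappa_i=+1$ and $\sigma_i=\omega$, then in the top band cluster $i$ sits at $z_i$ and has label mean $a\omega$. By (1),
$$\mathbb E\,\mathcal E_{\tau'}(g_n)\ge a\,\mathbb P\{\kappa_{I_0}=+1,\ \sigma_{I_0}=\omega,\ \widehat\omega\ne\omega\}.$$
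Let $D$ be the event that no training point of cluster $I_0$ lies in the middle or top band. Then $\mathbb P(D^c)\le n\tau_1/N\le1/8$. Conditionally on any value of $(R_l,I_l)_{0\le l\le n}$ in $D$, the pair $(\sigma_{I_0},\kappa_{I_0})$ is uniform and independent of $(\omega,\widehat\omega)$. Consequently
$$\mathbb E\,\mathcal E_{\tau'}(g_n)\ge\frac a4\,\mathbb P\big(D\cap\{\widehat\omega\ne\omega\}\big)\ge\frac a4\Big(\frac14-\frac18\Big)=\frac a{32}.$$
This proves (5). $\blacksquare$

For the thresholds of Section 4, the atoms in this construction are inessential. Adding to the angle an independent uniform vector on $[-\delta/4,\delta/4]^m$ changes neither the value of $f$ nor that of $g_{\pm1}$. The same proof then applies, with $X$ and $\Phi_0$ both absolutely continuous.

### Proof of Theorem 4

For an angular classifier $g$, write $\bar{\mathcal E}_\tau(g)=\int(gf)_-\,d\Phi_\tau$. By (1) and Assumption 3,
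$$|\mathcal E_\tau(g)-\bar{\mathcal E}_\tau(g)|\le B\tau^\rho,\qquad\tau>0.\tag{6}$$
Put $\beta'=\min(\beta,1)$. We shall use repeatedly that $|f(z)-f(z')|\le C|z-z'|^{\beta'}$ and that $\max(w,w^\beta)\le w^{\beta'}\le C(k/n)^\gamma$. Let $\Delta$ denote the expression in braces in the theorem.

**Step 1: the new labels.** Let $T$ be the survival function of $\|X\|$ evaluated at $\|X_{(2k+1)}\|$. Chernoff's bound gives
$$\mathbb P\{T>4k/n\}=\mathbb P\{\mathrm{Bin}(n,4k/n)\le2k\}\le e^{-k/2}\le C\Delta.$$
It therefore suffices to work conditionally on a value $T\le4k/n$, as we do from now on.

The pairs $(\Theta_i,Y_i')_{i\le2k}$ are then i.i.d., with the law of $(\Theta(X),Y)$ given $\|X\|>t_T$. By (F2) and (6), $\mathbb E\,\bar{\mathcal E}_T(\widehat g)\le C\Delta$. Given $\widehat g$, the pairs $(Z_i,\widehat Y_i)_{i\le k}$ are i.i.d. Let $(Z,\widehat Y)$ be one more independent copy. Since the perturbation has size at most $2w$,
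$$\mathbb E\big(\widehat Yf(Z)\big)_-\le\mathbb E\,\bar{\mathcal E}_T(\widehat g)+Cw^{\beta'}\le C\Delta.\tag{7}$$

**Step 2: the set $U$.** If $Z_i$ lies in the cube $Q$ of side $w$, then $\Theta_i\in Q^+$. Hence
$$\bar g(Z_i)=\widehat Y_i\quad\text{whenever }Z_i\notin U,\tag{8}$$
and likewise for $(Z,\widehat Y)$.

Each $Q^+$ is convex, so it meets $\partial\widehat g$ if $\widehat g$ takes both values on it. Thus $U$ lies within distance $3w$ of $\partial\widehat g$. By Assumption 4,
$$U\text{ meets at most }C2^{js}\text{ dyadic cubes of side }2^{-j},\quad\text{whenever }w\le2^{-j}\le1.\tag{9}$$

**Step 3: the boundary fit.** We claim that
$$\mathbb E\big(q(Z)f(Z)\big)_-\le C\Delta.\tag{10}$$

*The perceptron.* Put $\Gamma=\sum_{j=0}^J2^{j(s/2-\beta)}$, so that $\|\psi(z)\|_2^2\le C\Gamma$. On each dyadic cube of side $2^{-j}$, let $f_j$ be the Taylor polynomial of $f$ of degree $\ell$ at the center. Put $f_{-1}=0$.

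For $j\ge0$ we have $|f-f_j|\le C2^{-j\beta}$. So on each cube $Q$ of side $2^{-j}$, the polynomial $f_j-f_{j-1}$ is bounded by $C2^{-j\beta}$. By equivalence of norms on polynomials of degree at most $\ell$, its coefficients in the basis $(2^j(z-c_Q))^\nu$ obey a bound of the same order. Keeping only the cubes that meet $U$ and using (9), we obtain a vector $v$ such that
$$f_J=\langle v,\psi(\cdot)\rangle\text{ on }U,\qquad\|v\|_2^2\le C\sum_{j=0}^J2^{js}\,2^{-2j\beta}\,2^{-j(s/2-\beta)}=C\Gamma.$$

Let $\alpha_i=\widehat Y_i-q_i(Z_i)$. If $\alpha_i\ne0$, then $Z_i\in U$ by (8), and $\alpha_i=-2q_i(Z_i)$. In every case, therefore, $\alpha_i\langle M_{i-1},\psi(Z_i)\rangle\le0$. Expanding $\|M_i\|_2^2$ and summing over $i$ gives $\|M_k\|_2^2\le Ck\Gamma$. It follows that
$$\frac1k\sum_{i=1}^k\alpha_if(Z_i)\le\frac{\langle v,M_k\rangle}k+C2^{-J\beta}\le C\Big(\frac\Gamma{\sqrt k}+2^{-J\beta}\Big).\tag{11}$$

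By the definition of $J$, either $2^{-J}=w$, or $s>0$ and $2^{-J}<2k^{-1/s}$. Hence $2^{-J\beta}\le w^\beta+Ck^{-1/p}$. Also, since $2^{Js}\le k$,
$$\Gamma\le\begin{cases}C&\text{if }s<2\beta,\\ C\log(ek)&\text{if }s=2\beta,\\ Ck^{1/2-\beta/s}&\text{if }s>2\beta.\end{cases}$$
Whenever the perceptron is used, the right-hand side of (11) is thus at most $C\Delta$.

Now $(yt)_-=(|t|-yt)/2$ for $y=\pm1$ and real $t$, so
$$\big(q_i(Z_i)f(Z_i)\big)_-=\big(\widehat Y_if(Z_i)\big)_-+\tfrac12\alpha_if(Z_i).$$
Given $\widehat g$, the rule $q_i$ depends only on the first $i-1$ pairs. The left-hand side therefore has the same expectation as $(q_i(Z)f(Z))_-$. Averaging over $i$ and using (7) and (11) proves (10).

*The nearest neighbor rule, for $s=2\beta\le2$.* Let $Z_\iota$ be the nearest neighbor of $Z$ among $Z_1,\dots,Z_k$. There are almost surely no ties, since $Z$ has a density. By (8) and the Hölder condition,
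$$\big(q(Z)f(Z)\big)_-\le\big(\widehat Yf(Z)\big)_-+\big(\widehat Y_\iota f(Z_\iota)\big)_-+C|Z-Z_\iota|^\beta\,\mathbb 1\{Z\in U\}.$$
In $\mathbb R^m$, a point is the nearest neighbor of at most $C$ other distinct points, because any two of them subtend an angle of at least $60^\circ$ at it. By exchangeability of the $k+1$ pairs, the second term has expectation at most $C\,\mathbb E(\widehat Yf(Z))_-$.

For the third term, note that $|Z-Z_\iota|\le5$. For $w\le h\le5$, (9) lets us partition $U$ into at most $Ch^{-s}$ cells of Euclidean diameter at most $h$. A cell of mass $x$ contains $Z$ and no $Z_i$ with probability $x(1-x)^k\le1/k$. Hence $\mathbb P\{Z\in U,\ |Z-Z_\iota|>h\}\le Ch^{-2\beta}/k$, and
$$\mathbb E\big[|Z-Z_\iota|^\beta\mathbb 1\{Z\in U\}\big]\le w^\beta+\int_0^\infty\beta h^{\beta-1}\min\{1,Ch^{-2\beta}/k\}\,dh\le w^\beta+Ck^{-1/2}.$$
Together with (7), this proves (10) in this case as well.

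**Step 4: change of level.** For $\tau\in[0,4k/n]$, the triangle inequality through $\Phi_0$ gives $\pi(\Phi_\tau,\Phi_T)\le w$. Take a coupling $(\Theta,\Theta')$ of these two laws with $\mathbb P\{|\Theta-\Theta'|>w\}\le w$, independent of everything else.

When $|\Theta-\Theta'|\le w$, the cube $\Theta+[-w,w]^m$ is contained in $\Theta'+[-2w,2w]^m$, whose volume is $2^m$ times larger. The function $F=(qf)_-$ takes values in $[0,B]$, so
$$\mathbb E\,F(\Theta+\xi)\le Bw+2^m\,\mathbb E\,F(Z).$$
Since $|f(\Theta+\xi)-f(\Theta)|\le Cw^{\beta'}$, (10) yields
$$\mathbb E\,\bar{\mathcal E}_\tau(\widetilde g_k)\le C\Delta,\qquad0\le\tau\le4k/n.\tag{12}$$
For $\tau>0$, the theorem follows from (6) and (12).

**Step 5: the limit.** On each dyadic cube of side $w$, the rule $q$ is a constant, the sign of a polynomial, or a nearest neighbor rule. Its set of discontinuities thus has Lebesgue measure zero. The shift $\xi$ has a density and is independent of $q$. By Fubini's theorem, almost surely the map $\theta\mapsto q(\theta+\xi)$ is continuous $\Phi_0$-almost everywhere.

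Weak convergence then gives $\bar{\mathcal E}_\tau(\widetilde g_k)\to\bar{\mathcal E}_0(\widetilde g_k)$ as $\tau\to0$. By (1) and (6), $\mathcal E_0(\widetilde g_k)=\bar{\mathcal E}_0(\widetilde g_k)$ almost surely, and (12) completes the proof. $\blacksquare$

### Proof of Theorem 3: upper bound

Suppose first that $r_{n,\tau}=(n\tau)^{-1/2}$. Then $n\tau\ge1$, and we use ERM with $k=\lfloor n\tau\rfloor$. We recall the argument of [14, Theorem 2] in expectation form.

Let $K\sim\mathrm{Bin}(n,\tau)$ be the number of observations above $t_\tau$, and let $\Sigma(g)$ be the number of errors that $g$ makes on them. Then $|k\widehat L_k(g)-\Sigma(g)|\le|K-k|$ and $\mathbb E|K-k|\le1+\sqrt{n\tau}$. Applying (F2) conditionally on $K$ gives
$$\mathbb E\sup_{g\in\mathcal G_S}|\Sigma(g)-KL_{t_\tau}(g)|\le C\sqrt{n\tau}.$$
Hence $\mathbb E\sup_{g\in\mathcal G_S}|\widehat L_k(g)-L_{t_\tau}(g)|\le C(n\tau)^{-1/2}$. Since the model is well specified, $\mathbb E\,\mathcal E_\tau(\widehat g_k)\le Cr_{n,\tau}$.

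Otherwise $r_{n,\tau}=r_{n,0}$. With $\tau_*$ as in (2), we have $n\tau<r_{n,0}^{-2}=(n\tau_*)^{2/p}\le n\tau_*$. Take $k=\lceil n\tau_*\rceil$. For $n$ larger than a constant, $k\le n/4$ and $\tau\le4k/n$. Theorem 4 with zero model bias then gives
$$\mathbb E\,\mathcal E_\tau(\widetilde g_k)\le C\big\{\Lambda_n(n\tau_*)^{-1/p}+\tau_*^\gamma\big\}\le C\Lambda_n\,r_{n,0}.$$
The finitely many remaining values of $n$ are covered by enlarging $C$. $\blacksquare$
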